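# Approximate Exponential Families for Scaled and Perturbed Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman soft clustering treats $\exp(-D_\phi(x,\mu))$ as a density whose normalizing constant does not depend on $\mu$. This is exact for the divergences of exponential families, but that class is closed under neither scaling nor perturbation. We prove a stable form of the correspondence. Suppose that a Bregman divergence of Legendre type on $\mathbb R^d$, written in natural parameters, lies between $\alpha$ and $\kappa\alpha$ times the KL divergence of some exponential family. If $\alpha\ge d+1$, there is a base measure whose normalizer varies by a bounded factor over the entire parameter space. If $\alpha\ge Cd$, where $C$ is an absolute constant, the logarithm of this factor is at most $Cd(\kappa-1+1/\alpha)$. Nothing is assumed about the tails, support or curvature of the family. In particular, the divergence of any regular exponential family, multiplied by any real $\beta\ge Cd$, can be normalized with relative error $O(d/\beta)$. The threshold $d+1$ is optimal up to a factor of about three: for one regular family, no non-integer multiple below $\lfloor (d+1)/3\rfloor$ can be normalized within any bounded factor.

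## 1 Introduction

Banerjee, Merugu, Dhillon and Ghosh [1] interpreted soft clustering with a Bregman divergence $D_\phi$ as maximum likelihood estimation for a mixture of the densities

$$p_\mu(x)=\exp(-D_\phi(x,\mu))\,f(x).\tag{1.1}$$

Their Theorem 3 asserts a bijection between Bregman divergences and exponential families. Its "onto" part needs a restriction, which the journal version [2] supplies: the conjugate of $\phi$ must be the cumulant function of a regular exponential family.

This restriction is fragile. Cumulant functions are analytic, so an arbitrarily small change in curvature can violate it. So can the scaling $D_\phi\mapsto\beta D_\phi$ that is used for annealing. For example, a multiple of the Bernoulli divergence has a representation (1.1) only when $\beta$ is an integer [3]. In such cases the right side of (1.1) must be divided by a normalizer $Z(\mu)$, which the clustering algorithm ignores.

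Can the base measure be chosen so that $Z$ is nearly constant on the whole parameter space? Simply reusing the base measure of a nearby family does not work, since a multiplicative error in the divergence generally produces an unbounded error in $\log Z$. We show that a new base measure removes this error. The contributions are as follows.

* **Stability (Theorem 1).** Let $\phi$ be of Legendre type, and let $D_\phi$ lie between $\alpha$ and $\kappa\alpha$ times the KL divergence of an exponential family with the same natural parameters. The oscillation of $\log Z$ can be made finite if $\alpha\ge d+1$, and at most $Cd(\kappa-1+1/\alpha)$ if $\alpha\ge Cd$.
* **Characterization (Theorem 2).** All large multiples of a Legendre-type divergence can be normalized within a bounded factor if and only if its dual Bregman information agrees with that of an exponential family up to multiplicative and additive constants.
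* **Lower bounds (Theorems 3 and 4).** The threshold on $\alpha$ must be linear in $d$. For $\kappa\le2$, the term $d(\kappa-1)$ is necessary up to a factor logarithmic in $1/(\kappa-1)$.

The construction is statistical. An integer multiple $N$ of a cumulant function is realized by a sum of $N$ observations. We use the same observations to guess a tangent plane of the part that is left over, and we shift and reweight the sum accordingly. The normalization error then becomes an estimation error, which can be bounded for all exponential families at once.

Section 2 gives the definitions. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 returns to soft clustering, Section 6 discusses earlier work, and Section 7 concludes.

On notation: $C,c,C_0,\dots$ are positive absolute constants, and constants with subscript $d$ depend only on the dimension. Logarithms are natural and $u_+=\max(u,0)$. A *half-space* is a set $\{a\ge0\}$ with $a$ affine, possibly constant.

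## 2 Normalization and Bregman Information

### 2.1 Exponential families and Legendre duality

Throughout, $\phi$ is a closed convex function of Legendre type on $\mathbb R^d$ [4], with domain $S$ and conjugate $\psi$. The map $\mu\mapsto\theta=\nabla\phi(\mu)$ is then a bijection from $\operatorname{int}S$ onto the open convex set $\Theta=\operatorname{int}\operatorname{dom}\psi$, and

$$D_\phi(x,\mu)=\phi(x)+\psi(\theta)-\langle x,\theta\rangle .$$

For a nonzero Borel measure $\nu$ on $\mathbb R^d$, put $\Lambda_\nu(\theta)=\log\int e^{\langle x,\theta\rangle}\nu(dx)$. If $\Lambda_\nu$ is finite on $\Theta$, we call it a *cumulant function on $\Theta$*. The associated exponential family has densities $p_\mu(x)=\exp(\langle x,\theta\rangle-\Lambda_\nu(\theta))$ with respect to $\nu$. For $x\in S$ these are

$$p_\mu(x)=\frac{\exp(-D_\phi(x,\mu))\,f(x)}{Z_\nu(\mu)},\qquad f=e^{\phi},\qquad Z_\nu(\mu)=e^{\Lambda_\nu(\theta)-\psi(\theta)}.\tag{2.1}$$

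As in the exact theory, $\nu$ may charge boundary points at which $\phi=\infty$. Only the first expression for the density is used there.

**Definition 1.** The *defect* of $\phi$ is

$$\Delta(\phi)=\inf_\nu\ \log\frac{\sup_\mu Z_\nu(\mu)}{\inf_\mu Z_\nu(\mu)},$$

where $\mu$ ranges over all of $\operatorname{int}S$ and $\Lambda_\nu$ over the cumulant functions on $\Theta$.

The divergences covered by the bijection of [2] have defect zero.

### 2.2 Bregman information

Let $\pi$ be a finitely supported probability distribution on $\Theta$, with mean $\bar\theta$. For a function $g$ on $\Theta$, write

$$I_g(\pi)=E_\pi[g]-g(\bar\theta).$$

When $g$ is convex and differentiable, this is the Bregman information $E_\pi[D_g(\theta,\bar\theta)]$ of [1].

**Definition 2.** Let $\alpha>0$, $\kappa\ge1$ and $\gamma\ge0$. We call $\phi$ *$(\alpha,\kappa,\gamma)$-comparable* if there is a cumulant function $\psi_0=\Lambda_{\nu_0}$ on $\Theta$ such that

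$$\alpha I_{\psi_0}(\pi)-\gamma\ \le\ I_\psi(\pi)\ \le\ \kappa\alpha I_{\psi_0}(\pi)+\gamma\qquad\text{for all }\pi.\tag{2.2}$$

The *reference family* is $P_\theta(dx)=e^{\langle x,\theta\rangle-\psi_0(\theta)}\nu_0(dx)$. It need not be regular or minimal.

**Example 1.** Since $D_\psi(\theta,\theta')=D_\phi(\mu',\mu)$ and $D_{\psi_0}(\theta,\theta')=\mathrm{KL}(P_{\theta'}\|P_\theta)$, condition (2.2) holds with $\gamma=0$ whenever

$$\alpha\,\mathrm{KL}(P_{\theta'}\|P_\theta)\le D_\phi(\mu',\mu)\le\kappa\alpha\,\mathrm{KL}(P_{\theta'}\|P_\theta)\qquad\text{for all }\theta,\theta'\in\Theta .$$

For $\kappa>1$, such a $\phi$ need not even be twice differentiable.

**Example 2.** Let $\phi_0$ be the conjugate of the cumulant function $\psi_0$ of a regular minimal exponential family. The conjugate of $\beta\phi_0$ is $\beta\psi_0(\theta/\beta)$, and $\psi_0(\theta/\beta)$ is again a cumulant function. Hence $\beta\phi_0$ is $(\beta,1,0)$-comparable. The same rescaling shows that if $\phi$ is $(\alpha,\kappa,\gamma)$-comparable, then $\beta\phi$ is $(\beta\alpha,\kappa,\beta\gamma)$-comparable.

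## 3 Stable Correspondence with Exponential Families

Fix the reference family and an enumerated countable dense set $T\subset\Theta$. The symbols $\Pr_\theta$ and $E_\theta$ refer to independent observations $X_1,\dots,X_N$ with law $P_\theta$.

### 3.1 From samples to base measures

**Definition 3.** An *$N$-sample certificate* is a Borel set $G\subset(\mathbb R^d)^N$ together with a function $R(\theta)=R(X_1,\dots,X_N;\theta)\ge0$, Borel in the sample and continuous in $\theta$, such that every sample in $G$ satisfies

$$I_{\psi_0}(\pi)\le E_\pi[R]\qquad\text{for all }\pi.\tag{3.1}$$

A certificate is useful when $R$ tends to be small at the parameter that generated the sample.

**Proposition 1.** *Assume (2.2). Let $(G,R)$ be an $N$-sample certificate with $N\le\alpha$ and $\nu_0^{\otimes N}(G)>0$, and put $\lambda=\kappa\alpha-N$. Then there is a measure $\nu$ such that, for all $\mu\in\operatorname{int}S$,*

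$$e^{-2\gamma}\,E_\theta\big[\mathbf 1_G\,e^{-\lambda R(\theta)}\big]\ \le\ Z_\nu(\mu)\ \le\ 1 .$$

*Proof.* Put $w=\psi-N\psi_0$. Since $I_{\psi_0}\ge0$, (2.2) gives $-\gamma\le I_w\le\lambda I_{\psi_0}+\gamma$. Fix a sample in $G$. If $\pi$ and $\pi'$ have the same mean $\bar\theta$, then by (3.1),

$$E_\pi[w-\lambda R]\ \le\ E_\pi[w]-\lambda I_{\psi_0}(\pi)\ \le\ w(\bar\theta)+\gamma\ \le\ E_{\pi'}[w]+2\gamma .$$

Thus the concave envelope of $w-\lambda R-2\gamma$ lies below the convex envelope of $w$, and both are finite on the open set $\Theta$. The separation theorem gives an affine function $\ell$ with

$$w-\lambda R-2\gamma\ \le\ \ell\ \le\ w\quad\text{on }\Theta.\tag{3.2}$$

Choose the solution whose coefficient vector has least norm. This choice is Borel in the sample. Indeed, by continuity it suffices to impose (3.2) on $T$, and the solution is the limit of the least-norm solutions for the finite initial segments of $T$.

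Let $\nu$ be the image of the measure $\mathbf 1_G\,e^{\ell(0)}\nu_0^{\otimes N}$ under the map

$$(X_1,\dots,X_N)\mapsto X_1+\dots+X_N+\nabla\ell .$$

Then

$$e^{\Lambda_\nu(\theta)}=\int_G e^{\langle\sum_iX_i,\theta\rangle+\ell(\theta)}\,d\nu_0^{\otimes N}=e^{\psi(\theta)}E_\theta\big[\mathbf 1_G\,e^{\ell(\theta)-w(\theta)}\big].$$

Both bounds now follow from (3.2). ∎

Our two certificates use sums of $b$ observations. Such a sum has law $Q_\theta=P_\theta^{*b}$, and these laws form an exponential family with cumulant function $b\psi_0$. For a pilot parameter $\tau\in\Theta$, the log-likelihood ratio

$$a_\theta(x)=\log\frac{dQ_\theta}{dQ_\tau}(x)=\langle x,\theta-\tau\rangle-b\psi_0(\theta)+b\psi_0(\tau)$$

is affine in $x$. So is its average $a_\pi=E_\pi[a_\theta]$, and direct integration gives $\int e^{a_\pi}dQ_\tau=e^{-bI_{\psi_0}(\pi)}$. Consequently, for every real $s$,

$$b\,I_{\psi_0}(\pi)\ \le\ s-\log Q_\tau\{a_\pi\ge-s\}.\tag{3.3}$$

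To obtain (3.1) it therefore suffices to bound the masses of half-spaces from below. The events about half-spaces used below are Borel, because they can be tested on half-spaces with rational coefficients.

### 3.2 A certificate from at most $d+1$ sums

Put $h=\lfloor d/2\rfloor$ and $n=2h+1\le d+1$. We use the following theorem of Clarkson and Shor [5]: for fixed $d$ and $r$, half-spaces cut off $O(m^{h})$ subsets of size $r$ from any $m$ points of $\mathbb R^d$. The bound also holds for degenerate or repeated points, since a small perturbation preserves every subset that is cut off.

**Lemma 1.** *There is $\eta=\eta_d\in(0,1)$ with the following property. For any probability measure $Q$ on $\mathbb R^d$ and $n$ independent points with law $Q$, with probability at least $1/2$ every half-space containing $h+1$ of the points has $Q$-mass at least $\eta$.*

*Proof.* Draw $m>n$ independent points. Let $\rho$ be the probability that the first $h+1$ lie in some half-space of mass less than $1/m$. Given these points, such a half-space misses all the others with probability at least $(1-1/m)^{m-1}\ge1/e$. By symmetry, the expected number of $(h+1)$-subsets cut off by half-spaces is at least $\binom m{h+1}\rho/e$. The Clarkson–Shor bound gives $\rho\le C_d/m$. Take a union bound over the $(h+1)$-subsets of $n$ points, choose $m$ large in terms of $d$, and set $\eta=1/m$. ∎

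Call $n$ points *typical for $Q$* if they have the property in Lemma 1.

**Proposition 2.** *For each integer $b\ge1$ there is an $nb$-sample certificate such that, for all $\theta\in T$,*

$$\Pr\nolimits_\theta\Big[G\cap\big\{R(\theta)\le\tfrac2b\log\tfrac2\eta\big\}\Big]\ge2^{-n-1}.$$

*Proof.* Form $n$ disjoint sums $V_1,\dots,V_n$ of $b$ observations each. Let $G$ be the event that they are typical for $Q_\tau$ for some $\tau\in T$, and take the first such $\tau$ as the pilot. On $G$ put

$$s(\theta)=\max_{i\le h+1}\,(-a_\theta(V_i))_+,\qquad R(\theta)=\frac{s(\theta)+\log(1/\eta)}b,$$

and put $R=0$ elsewhere. The half-space $\{a_\pi\ge-E_\pi[s]\}$ contains $V_1,\dots,V_{h+1}$, so its $Q_\tau$-mass is at least $\eta$. Hence (3.3) gives (3.1).

Now let $\theta\in T$ be the true parameter. With probability at least $1/2$ the sums are typical for $Q_\theta$, and then $G$ occurs. The half-space $H=\{a_\theta\le\log(\eta/2)\}$ has

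$$Q_\theta(H)=\int_He^{a_\theta}\,dQ_\tau\le\eta/2 .$$

So it contains at most $h$ of the sums, and at least $h+1$ lie outside it. Typicality and the pilot are unchanged when the sums are permuted. Therefore, with probability at least $\frac12\binom n{h+1}^{-1}\ge 2^{-n-1}$, the event $G$ occurs and $V_1,\dots,V_{h+1}\notin H$. In that case $s(\theta)\le\log(2/\eta)$. ∎

### 3.3 A certificate with error $O(d/N)$

Write $\|Q-Q'\|$ for the supremum of $|Q(H)-Q'(H)|$ over half-spaces $H$. Half-spaces have VC dimension $d+1$. By the Vapnik–Chervonenkis inequality [6], there are an integer $C_0$ and $c>0$ such that, for any $Q$ and any $n\ge C_0d$, the empirical measure $\widehat Q$ of $n$ independent points satisfies

$$\Pr\big[\|\widehat Q-Q\|>1/12\big]\le e^{-cn}.\tag{3.4}$$

**Proposition 3.** *For each $N\ge2C_0d$ there is an $N$-sample certificate such that, for all $\theta\in T$,*

$$\Pr\nolimits_\theta[G]\ge1-2e^{-cN/4},\qquad E_\theta[\mathbf 1_GR(\theta)]\le C_1d/N .$$

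*Proof.* We use the *levels* $n=n_0,2n_0,4n_0,\dots$ that are at most $N/2$, where $n_0=C_0d$. At level $n$, put $b=\lfloor N/(2n)\rfloor\ge N/(4n)$. Form $2n$ disjoint sums $U_1,\dots,U_n,V_1,\dots,V_n$ of $b$ observations each, and let $\widehat U$ and $\widehat V$ be the two empirical measures.

The pilot at this level is the first $\tau\in T$ with $\|\widehat U-Q_\tau\|\le1/12$. *Accept* the level if such a $\tau$ exists and $\|\widehat V-Q_\tau\|\le1/4$. If none exists, reject the level and let $\tau$ be the first element of $T$. Define

$$s(\theta)=\frac1n\sum_{i=1}^n(-a_\theta(V_i))_+,\qquad R_n(\theta)=\frac{2s(\theta)+\log4}b .$$

Let $G$ be the event that some level is accepted. Put $R=R_n$ for the smallest accepted level, and $R=0$ off $G$.

*The certificate property.* Consider an accepted level and any $\pi$. By convexity of $u\mapsto u_+$, the average of $(-a_\pi(V_i))_+$ over $i$ is at most $E_\pi[s]$. So the half-space $\{a_\pi\ge-2E_\pi[s]\}$ contains at least half of the $V_i$. By acceptance, its $Q_\tau$-mass is at least $1/4$. Hence (3.3) gives (3.1).

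*Acceptance.* Let $\theta\in T$ be the true parameter, and suppose that $\widehat U$ and $\widehat V$ are both within $1/12$ of $Q_\theta$. Then a pilot exists, and

$$\|\widehat V-Q_\tau\|\le\|\widehat V-Q_\theta\|+\|Q_\theta-\widehat U\|+\|\widehat U-Q_\tau\|\le1/4 .$$

By (3.4), level $n$ is rejected with probability at most $2e^{-cn}$. The largest level exceeds $N/4$, which proves the bound on $\Pr_\theta[G]$.

*The size of $R(\theta)$.* At a fixed level the pilot depends only on the $U_i$, so it is independent of the $V_i$. Conditionally on the pilot,

$$E_\theta\, e^{(-a_\theta(V_i))_+}\le1+E_\theta\, e^{-a_\theta(V_i)}=2 .$$

Since $e^u\ge1+u^2/2$ for $u\ge0$, each term of $s(\theta)$ has second moment at most $2$. The same then holds for their average, and

$$\big(E_\theta R_n(\theta)^2\big)^{1/2}\le\frac{2\sqrt2+\log4}b\le\frac{20n}N .$$

A level $n>n_0$ is selected only if level $n/2$ is rejected. By the Cauchy–Schwarz inequality,

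$$E_\theta[\mathbf 1_GR(\theta)]\le\frac{20n_0}N+\sum_{\text{levels }n>n_0}\frac{20n}N\big(2e^{-cn/2}\big)^{1/2}\le\frac{C_1d}N .\qquad∎$$

### 3.4 Stability theorem

**Theorem 1.** *Let $\phi$ be of Legendre type on $\mathbb R^d$ and $(\alpha,\kappa,\gamma)$-comparable, with $\alpha\ge d+1$. Then there is an exponential family of the form (2.1) with*

$$e^{-\delta}\le Z_\nu(\mu)\le1\qquad\text{for all }\mu\in\operatorname{int}S,$$

*so that $\Delta(\phi)\le\delta$. One may take*

*(a) $\delta=C_d\,\kappa+2\gamma$;*

*(b) $\delta=Cd\,(\kappa-1+1/\alpha)+2\gamma$, provided that $\alpha\ge Cd$.*

*In both cases the mean $\bar x$ of $p_\mu$ satisfies $D_\phi(\bar x,\mu)\le\delta$.*

*Proof.* We apply Proposition 1. It gives $Z_\nu\le1$, so $\Lambda_\nu$ is finite and continuous on $\Theta$. It therefore suffices to prove the lower bound for $\theta\in T$.

For (a), use Proposition 2 with $n=2\lfloor d/2\rfloor+1$ and $b=\lfloor\alpha/n\rfloor\ge\alpha/(2n)$. Since $\lambda\le\kappa\alpha$, we get

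$$-\log Z_\nu(\mu)\le2\gamma+(n+1)\log2+4n\kappa\log(2/\eta).$$

For (b), use Proposition 3 with $N=\lfloor\alpha\rfloor$. Then $\lambda/N\le2(\kappa-1+1/\alpha)$. Put $q=\Pr_\theta[G]$. If $C$ is large enough, then $q\ge1/2$ and $-\log q\le4e^{-cN/4}\le C_2/\alpha$. Jensen's inequality, applied conditionally on $G$, gives

$$-\log Z_\nu(\mu)\le2\gamma-\log q+\frac\lambda qE_\theta[\mathbf 1_GR(\theta)]\le2\gamma+\frac{C_2}\alpha+4C_1d\Big(\kappa-1+\frac1\alpha\Big).$$

Finally, $\bar x=\nabla\Lambda_\nu(\theta)$ and $\Lambda_\nu\le\psi$ on $\Theta$. Hence

$$\phi(\bar x)\le\sup_{\theta'\in\Theta}\big(\langle\bar x,\theta'\rangle-\Lambda_\nu(\theta')\big)=\langle\bar x,\theta\rangle-\Lambda_\nu(\theta).$$

This gives $D_\phi(\bar x,\mu)\le\psi(\theta)-\Lambda_\nu(\theta)\le\delta$. ∎

Example 2 gives the following case, in which the constants do not depend on the family.

**Corollary 1.** *Let $D_{\phi_0}$ be the divergence of a regular minimal exponential family on $\mathbb R^d$. Then $\Delta(\beta\phi_0)\le C_d$ for all real $\beta\ge d+1$, and $\Delta(\beta\phi_0)\le Cd/\beta$ for all real $\beta\ge Cd$.*

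Comparability is also necessary for a finite defect.

**Theorem 2.** *For $\phi$ of Legendre type, the following are equivalent.*

*(i) $\Delta(\beta_0\phi)<\infty$ for some $\beta_0>0$.*

*(ii) $\Delta(\beta\phi)<\infty$ for all sufficiently large real $\beta$.*

*(iii) $\phi$ is $(\alpha,\kappa,\gamma)$-comparable for some $\alpha,\kappa,\gamma$.*

*Moreover, (i) implies $\Delta(\beta\phi)<\infty$ for every $\beta\ge(d+1)\beta_0$.*

*Proof.* Assume (i). After rescaling the base measure, there are a cumulant function $\psi_0$ on $\Theta$ and a constant $M$ with $|\psi_0-\beta_0\psi|\le M$. Then $|I_{\psi_0}-\beta_0I_\psi|\le2M$, so (iii) holds with $\alpha=1/\beta_0$ and $\kappa=1$.

Assume (iii). By Example 2, Theorem 1(a) applies to $\beta\phi$ whenever $\beta\alpha\ge d+1$. This proves (ii) and the last assertion. Clearly (ii) implies (i). ∎

## 4 Lower Bounds

### 4.1 The threshold is linear in the dimension

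The example is a polynomial regression model. Concentrating it near polynomial curves forces a limiting base measure onto configurations with at most $\lfloor\beta\rfloor$ design points. Concentrating it near those points then shows that such configurations carry no mass.

**Theorem 3.** *Let $d\ge2$ and $k=\lfloor(d+1)/3\rfloor$. There is a regular minimal exponential family on $\mathbb R^d$, with compact support, whose divergence $D_{\phi_0}$ satisfies $\Delta(\beta\phi_0)=\infty$ for every non-integer $\beta\in(0,k)$.*

*Proof.* Let $(t,y)$ be uniform on $[0,1]\times[-1,1]$. Let $\nu_0$ be the law of the vector of $3k-1$ monomials

$$\big(t,\dots,t^{2k-2},\ y,yt,\dots,yt^{k-1},\ y^2\big),$$

padded with $y^3$ and $y^4$ as needed to reach dimension $d$. The family is minimal and compactly supported, hence regular. Let $K$ be the convex hull of its support.

Each polynomial $F(t,y)$ in the span of $1$ and these monomials corresponds to an affine function $\widehat F$ on $\mathbb R^d$. For each $x\in K$ there is a probability measure $q_x$ on the rectangle with $\widehat F(x)=\int F\,dq_x$ for all such $F$.

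Let $j<\beta<j+1\le k$ with $j$ an integer, and suppose that $\Delta(\beta\phi_0)<\infty$. Then some measure $\nu$ satisfies

$$\int e^{-\beta\widehat F}\,d\nu\asymp\big(E\,e^{-F(t,y)}\big)^\beta,\tag{4.1}$$

where $\asymp$ means equality up to positive constant factors independent of $F$. Taking $F=0$ shows that $\nu$ is finite. Taking large multiples of polynomials that are nonnegative on the rectangle shows that $\nu$ is supported on $K$.

Let $p(t)$ be a random polynomial of degree at most $j$, with independent coefficients uniform on $[-\frac1{2j+2},\frac1{2j+2}]$. Thus $|p|\le1/2$ on $[0,1]$. Put $F_p=(y-p(t))^2$, and for $0<\varepsilon\le1/2$ define

$$u_\varepsilon(x)=\varepsilon^{-\beta}E_p\exp\big(-\beta\widehat F_p(x)/\varepsilon^2\big),\qquad\nu_\varepsilon=u_\varepsilon\,\nu .$$

Apply (4.1) to $F_p/\varepsilon^2+g$, where $g(t)$ is any polynomial of degree at most $2j$. The integral over $y$ is of order $\varepsilon$, uniformly in $t$ and $p$. Averaging over $p$ gives

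$$\int e^{-\beta\widehat g}\,d\nu_\varepsilon\asymp\Big(\int_0^1e^{-g(t)}dt\Big)^\beta,\tag{4.2}$$

uniformly in $g$ and $\varepsilon$. The case $g=0$ bounds the total masses above and below. As $K$ is compact, $\nu_\varepsilon$ converges weakly along a sequence $\varepsilon\to0$ to a nonzero measure $\nu_*$, which also satisfies (4.2). We derive a contradiction by showing that $\nu_*=0$.

Let $M(x)$ be the moment matrix $(\int t^{a+b}dq_x)_{0\le a,b\le j}$, which is affine in $x$. As a function of the coefficients of $p$, the quantity $\widehat F_p(x)$ is a nonnegative quadratic with quadratic part $M(x)$. Where $\det M(x)>0$, a Gaussian integral gives

$$u_\varepsilon(x)=O\big(\varepsilon^{j+1-\beta}/\sqrt{\det M(x)}\big).$$

Since $\beta<j+1$, the measure $\nu_*$ vanishes on each relatively open set $\{\det M>r\}$ with $r>0$. It is therefore concentrated on $\{\det M=0\}$. If $j=0$ this set is empty, and we are done.

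Let $j\ge1$. If $\det M(x)=0$, a nonzero polynomial of degree at most $j$ vanishes $q_x$-almost everywhere. So the $t$-marginal of $q_x$ is carried by at most $j$ points. Let $K_\rho$ be the set of $x\in K$ for which this marginal is carried by some $j$ points of $[0,1]$ at mutual distances at least $\rho$. Adding unused points if necessary, we see that the sets $K_1,K_{1/2},K_{1/3},\dots$ cover $\{\det M=0\}$.

Fix $\rho$ and an integer $m>4/\rho$. For $x\in K_\rho$, round its $j$ points to the nearest multiples $t_1,\dots,t_j$ of $1/m$, and put

$$g(t)=m^2\prod_{i=1}^j(t-t_i)^2 .$$

Then $\widehat g(x)\le1$. The $t_i$ are at least $\rho/2$ apart, so at any $t$ all but one of the distances $|t-t_i|$ are at least $\rho/4$. Hence $\int_0^1e^{-g}=O(1/m)$, with a constant depending on $\rho$ and $j$. By (4.2), $\nu_*\{\widehat g\le1\}=O(m^{-\beta})$.

There are at most $(m+1)^j$ choices of $g$, so $K_\rho$ has outer measure $O(m^{j-\beta})$. This tends to zero because $\beta>j$. Thus $\nu_*=0$. ∎

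### 4.2 The cost of a perturbation

**Theorem 4.** *Let $d\ge1$ and $\kappa=1+2\varepsilon$ with $0<\varepsilon\le1/2$. There is a smooth Legendre function $\phi$ on $\mathbb R^d$ that is $(\alpha,\kappa,0)$-comparable for every $\alpha>0$ and satisfies*

$$\Delta(\phi)\ge\frac{d\,\varepsilon}{40\log(e/\varepsilon)} .$$

*Proof.* Put $\omega^2=40\log(e/\varepsilon)$ and $a=\varepsilon/\omega^2$. Let $\phi$ be the conjugate of

$$\psi(\theta)=\tfrac{1+\varepsilon}2\|\theta\|^2+a\sum_{i=1}^d\cos\omega\theta_i .$$

The Hessian of $\psi$ has eigenvalues in $[1,\kappa]$. So (2.2) holds with $\gamma=0$ and the Gaussian cumulant function $\|\theta\|^2/(2\alpha)$.

Let $A=(2\pi/\omega)\mathbb Z^d$ and $B=A+(\pi/\omega)(1,\dots,1)$. For $0<v\le2$ and real $z$, Poisson summation gives

$$\sum_{t\in(2\pi/\omega)\mathbb Z}e^{-v(t-z)^2/2}=\frac\omega{\sqrt{2\pi v}}\Big(1+2\sum_{l\ge1}e^{-l^2\omega^2/(2v)}\cos l\omega z\Big).$$

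The bracket differs from $1$ by at most $\xi=3e^{-\omega^2/4}$. Put $r=(1+\xi)/(1-\xi)$. For any $z\in\mathbb R^d$, the sums of $e^{-v\|\theta-z\|^2/2}$ over $A$ and over $B$ then differ by a factor of at most $r^d$.

Suppose that $0<Z_-\le Z_\nu\le Z_+<\infty$. Taking $v=2$ and $z=x/2$, and integrating against $e^{\|x\|^2/4}\nu(dx)$, we obtain

$$\sum_{\theta\in A}e^{\Lambda_\nu(\theta)-\|\theta\|^2}\le r^d\sum_{\theta\in B}e^{\Lambda_\nu(\theta)-\|\theta\|^2}.$$

The cosines equal $1$ on $A$ and $-1$ on $B$. Therefore

$$Z_-e^{ad}\sum_{\theta\in A}e^{-(1-\varepsilon)\|\theta\|^2/2}\le r^dZ_+e^{-ad}\sum_{\theta\in B}e^{-(1-\varepsilon)\|\theta\|^2/2}.$$

Comparing these two sums with $v=1-\varepsilon$ gives $\log(Z_+/Z_-)\ge2d(a-\log r)$. Finally, $a\ge\varepsilon^2/40$ and $\log r\le3\xi=9(\varepsilon/e)^{10}\le a/2$. Hence $\Delta(\phi)\ge da$. ∎

## 5 Bregman Soft Clustering

Given $x_1,\dots,x_n\in S$, the soft clustering algorithm of [1] increases

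$$J=\frac1n\sum_{i=1}^n\log\sum_{h}\pi_h\exp(-D_\phi(x_i,\mu_h))\,f(x_i)$$

over the mixing weights $\pi_h$ and the centers $\mu_h$. It assigns $x$ to cluster $h$ with weight proportional to $\pi_h\exp(-D_\phi(x,\mu_h))$. When the exact bijection fails, $J$ is not a log-likelihood. Theorem 1 bounds the discrepancy.

**Proposition 4.** *Under the hypotheses of Theorem 1, let $\mathcal L$ be the average log-likelihood of the mixture $\sum_h\pi_hp_{\mu_h}$ from the family constructed there. For all data in $S$, any number of clusters, and all weights and centers $\mu_h\in\operatorname{int}S$,*

$$J\le\mathcal L\le J+\delta .$$

*The algorithm's assignment weights are within a factor $e^{\delta}$ of the posterior probabilities in this mixture.*

*Proof.* By (2.1), each term of the mixture density is the corresponding term in $J$ multiplied by $1/Z_\nu(\mu_h)\in[1,e^\delta]$. Summing over $h$ gives the first claim, and normalizing gives the second. ∎

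In particular, consider annealing with the divergence of a regular minimal family. At every inverse temperature $\beta\ge Cd$, the objective is within $Cd/\beta$ nats per point of the log-likelihood of a true mixture model. This holds even for centers close to the boundary. The algorithm never needs to compute the base measure.

## 6 Related Work

The closest result is the bijection of [1], in the corrected form of [2], which builds on an identity of Forster and Warmuth [7]. It treats the case $Z\equiv1$. The set of $\beta$ for which a multiple $\beta\psi_0$ is exactly a cumulant function is studied in the theory of exponential dispersion models [3]. For the rank-one Wishart family on $r\times r$ matrices, Gindikin's theorem [8] excludes the non-integers below $r-1$, which is about $\sqrt{2d}$. Theorem 3 has the same shape, but it excludes approximation within any bounded factor and reaches about $d/3$.

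Approximate normalization of $\exp(-\beta D)$ underlies extended quasi-likelihood [9] and Efron's double exponential families [10]. There the error is of order $1/\beta$, with constants that depend on the family and the parameter. Uniform saddlepoint approximations are available under conditions such as log-concavity [11]. Corollary 1 gives up the explicit base density of these methods and obtains a bound that is uniform over all parameters and all regular families.

For divergences without an exponential family, Dikmen, Yang and Oja [12] use an augmented density with a separate normalizer. Bounded-factor approximation by power series with positive coefficients in one variable goes back to Erdős and Kővári [13]. Calafiore, Gaubert and Possieri [14] approximate convex functions on compact sets by scaled log-sum-exp functions. I know of no earlier bound that holds on the whole parameter space for scalings or perturbations of an arbitrary multivariate family.

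Several ingredients of the proofs are borrowed. The pilot in Proposition 3 is a minimum distance estimator in the manner of Yatracos [15]. Grouping observations is the device behind the median of means [16], and selecting a level from the data is in the spirit of Lepski's method [17]. The sandwich argument in Proposition 1 is familiar from the theory of approximately convex functions [18]. The new step is to use such estimates to construct a base measure.

## 7 Conclusion

The exact correspondence between Bregman divergences and exponential families does not survive scaling or perturbation. An approximate correspondence does, uniformly over the parameter space, once the divergence is comparable to at least $d+1$ times the KL divergence of some exponential family. A threshold linear in $d$ cannot be avoided.

Three quantitative questions remain. The exact threshold lies between $\lfloor(d+1)/3\rfloor$ and $d+1$. The rate $d/\beta$ in Corollary 1 is not shown to be optimal. For large $\kappa$, we do not know whether the linear dependence on $\kappa$ in Theorem 1 is necessary.
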